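# Convergence to the Global Minimizer and Sharp Rates for Sequential Programming in Bilinear Elliptic Control with Small Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential programming (SP) method of Ito and Kunisch linearizes the constraints and keeps the cost functional. We analyze it for control in the zeroth order coefficient of an elliptic equation, on a smooth domain of dimension at most three, with distributed observation and no control bounds. The state may change sign and the target need not be attainable. Suppose that the target and the initial state are $C^2$, satisfy the boundary condition and have no degenerate zeros, and that the source and the initial control are bounded. For all sufficiently small control costs $\beta$, the nonconvex problem then has exactly one global minimizer, and the undamped SP method converges to it. The initial guess need not be close to the solution. An $L^1$ cost of order $\beta$ and a semilinear term with Lipschitz derivative are admitted.

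For the purely bilinear problem with quadratic cost, the zero set of the target determines the contraction factor. Provided that the residual of the target is Lipschitz and nonzero at a relevant point, the factor has exact order $\beta^{1/2}$ if there are no zeros and $\beta^{1/6}$ if the zeros are simple. It stays away from zero if there is a degenerate zero. For Neumann conditions the first two asymptotic constants are computed.

**Key words:** Sequential linearization, bilinear optimal control, global optimality, nodal set, singular perturbation.

## 1 Introduction

This paper concerns the SP method of Ito and Kunisch [IK] and their main application: steering the solution of $-\Delta y+f(y)+uy=g$ towards a target $z$ by means of the coefficient $u$. The convergence theory in [IK] is local. It assumes that the subproblems are Lipschitz stable and that the Lagrange multiplier is small. The computations reported there suggest more. The method is started from $(y,u)=(z,0)$ and converges without line search. Its speed depends strongly on the zero set of the state. In [IK, Example 4.1] the reported rate bound is $0.1$ when this set is empty and $0.51$ when it is not.

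Zeros of the state are a real difficulty, because the control has no effect there. If the target violates the state equation on its zero set, the coefficient $(g+\Delta z-f(z))/z$ which would reproduce it is singular. The operator $-\Delta+u$ can be indefinite, the feasible set can be disconnected, and there can be local minimizers far from the global one.

We prove that the SP method nevertheless finds the global minimizer when the control cost $\beta$ is small and the zeros of the target are simple. The governing quantity is

$$\Theta_\beta(z)=\max_{\xi\in\bar\Omega}\Theta_\beta(z,\xi),\qquad 
\Theta_\beta(z,\xi)=\frac{\sqrt\beta}{z(\xi)^2+\beta^{1/3}|\nabla z(\xi)|^{4/3}}\in(0,\infty]. \tag{1.1}$$

Let $z$ and the initial state be $C^2$ and satisfy the boundary condition, and let $g$ and the initial control be bounded. If $\Theta_\beta$ is small for both $z$ and the initial state, the undamped method converges to the unique global minimizer (Theorem 3.2). The sign pattern of the initial state may be unrelated to that of $z$.

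For $f=0$ and quadratic cost the contraction factor is $O(\Theta_\beta(z))$. We prove a matching lower bound at points where $g+\Delta z$ does not vanish (Theorem 4.1). This gives the three regimes $\beta^{1/2}$, $\beta^{1/6}$ and $1$. For Neumann conditions and simple zeros the factor is

$$\Big(\frac{\Gamma(1/6)\,\Gamma(1/3)}{6^{4/3}\,\Gamma(5/6)}\ \max_{\{z=0\}}\frac{|g+\Delta z|}{|\nabla z|^{4/3}}+o(1)\Big)\,\beta^{1/6}.$$

We mention the closest earlier work. Local rates of sequential convex programming are surveyed in [MBD], and acceleration is studied in [FKBD]. Local convergence of a Newton method for bilinear control is proved in [CCM], and local all-at-once methods for inverse problems are treated in [K]. That a small adjoint state certifies global optimality is the idea of [ADH], developed there for semilinear equations. Global results for coefficient identification have been based on size and curvature conditions [C], on source conditions [R], or on positivity of the state [NW]. Our estimates use the exponential weights of Combes, Thomas and Agmon [CT, A] and an uncertainty inequality in the spirit of [F]. We know of no earlier proof of convergence to the global minimizer for sign-changing, unattainable targets, and no earlier determination of the rate in terms of the zero set.

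Control bounds and partial observation are not treated. For unattainable targets with degenerate zeros, convergence is obtained only when the residual is small. The experiments in [IK] use damping and a square domain, so the agreement with them is qualitative.

Section 2 shows that a bound on the multipliers of the subproblems implies convergence to the global minimizer. Section 3 establishes this bound for the bilinear problem. Section 4 determines the contraction factor, and Section 5 contains an application to coefficient identification and two examples.

## 2 Sequential programming

Let $X$ and $Y$ be real Hilbert spaces and consider

$$\min F(x)\quad\text{subject to } E(x)=0. \tag{P}$$

Here $F:X\to\mathbb R$ is continuous, $F-\frac12|\cdot|^2$ is convex, and $E:X\to Y$ is continuously differentiable. We assume that for a continuous seminorm $N$ on $Y^*$

$$|\langle\lambda,(E'(x)-E'(\tilde x))h\rangle|\le N(\lambda)\,|x-\tilde x|\,|h| \tag{H1}$$

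for all arguments. The remainder $R(\tilde x,x)=E(\tilde x)-E(x)-E'(x)(\tilde x-x)$ then satisfies

$$|\langle\lambda,R(\tilde x,x)\rangle|\le\tfrac12N(\lambda)|\tilde x-x|^2. \tag{2.1}$$

We use the first order method of [IK] with full steps.

**Algorithm 1: Sequential Programming**

1. Choose $x_0\in X$.
2. Let $x_{n+1}$ minimize $F(x)$ subject to $E(x_n)+E'(x_n)(x-x_n)=0$, and repeat.

A multiplier for this step is an element $\lambda_{n+1}\in Y^*$ with $-E'(x_n)^*\lambda_{n+1}\in\partial F(x_{n+1})$. Suppose that all steps have solutions and multipliers, and that

$$(\lambda_n)\text{ is bounded in }Y^*,\qquad N(\lambda_n)\le m<\tfrac12\quad\text{for all } n\ge1. \tag{H2}$$

Let $\gamma$ be the positive root of $\gamma^2=m+m\gamma$ (with $\gamma=0$ if $m=0$). Then $\gamma<1$ and $\gamma\le2\sqrt m$.

Put $\delta_n=x_{n+1}-x_n$. For $n\ge1$ we have $E'(x_n)\delta_n=-E(x_n)=-R(x_n,x_{n-1})$. Strong monotonicity of $\partial F$ gives

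$$\begin{aligned}|\delta_n|^2&\le\langle\lambda_n-\lambda_{n+1},E'(x_n)\delta_n\rangle+\langle\lambda_n,(E'(x_{n-1})-E'(x_n))\delta_n\rangle\\ &\le m|\delta_{n-1}|^2+m|\delta_{n-1}||\delta_n|.\end{aligned}$$

Hence $|\delta_n|\le\gamma|\delta_{n-1}|$, and $x_n$ converges to some $x^*$ with $E(x^*)=0$. Every weak cluster point $\lambda^*$ of $(\lambda_n)$ satisfies $-E'(x^*)^*\lambda^*\in\partial F(x^*)$ and $N(\lambda^*)\le m$. For every feasible $x$ it follows that

$$F(x)-F(x^*)\ge\langle\lambda^*,R(x,x^*)\rangle+\tfrac12|x-x^*|^2\ge\tfrac12\big(1-N(\lambda^*)\big)|x-x^*|^2. \tag{2.2}$$

Finally, $E'(x_n)(x_{n+1}-x^*)=R(x^*,x_n)$, so the same monotonicity argument yields

$$|x_{n+1}-x^*|^2\le\tfrac12N(\lambda_{n+1}-\lambda^*)|x_n-x^*|^2+m|x_n-x^*||x_{n+1}-x^*|. \tag{2.3}$$

Call $N$ compact if it tends to zero along weakly null sequences. In that case the $N$-distance from $\lambda_{n+1}$ to the set of weak cluster points tends to zero. Since (2.3) holds for every cluster point, we have proved the following.

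**Proposition 2.1.** *Assume* (H1) *and* (H2). *Then* (P) *has exactly one global minimizer $x^*$, and $|x_{n+1}-x^*|\le\gamma|x_n-x^*|$ for all $n\ge0$. If $N$ is compact, then also $|x_{n+1}-x^*|\le(m+o(1))|x_n-x^*|$ as $n\to\infty$.*

Neither Lipschitz stability of the subproblems nor proximity of $x_0$ to $x^*$ was used. The work lies in verifying (H2).

## 3 The bilinear control problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Let $D$ be the space of $H^2$ functions with homogeneous Dirichlet conditions, or the one with homogeneous Neumann conditions. It is compactly embedded in $C(\bar\Omega)$. We consider

$$\begin{cases}\min\ F(y,u)=\frac12\|y-z\|^2+\frac\beta2\|u\|^2+\beta\int_\Omega\varphi(u)\\[1mm] \text{subject to }-\Delta y+f(y)+uy=g,\quad y\in D,\ u\in L^2,\end{cases} \tag{P$_\beta$}$$

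with $z,g\in L^2$ and $0<\beta\le1$. For a fixed $M\ge1$ we assume

$$\varphi\text{ is convex and $M$-Lipschitz},\qquad f\in C^1(\mathbb R),\quad |f(0)|+|f'(0)|+\operatorname{Lip}(f')\le M. \tag{H3}$$

A constant diffusion coefficient, as in [IK], can be removed by scaling. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega$ and $M$.

We take $X=L^2\times L^2$ with $|(y,u)|^2=\|y\|^2+\beta\|u\|^2$, $Y=D^*$, and

$$\langle\psi,E(y,u)\rangle=(y,-\Delta\psi)+\int_\Omega(f(y)+uy-g)\psi,\qquad\psi\in D.$$

This does not enlarge the feasible set. Indeed $f(y)+uy=f(0)+ay$ with $a\in L^2$, and $-\Delta+a$ is self-adjoint with domain $D$. Hence $E(y,u)=0$ implies $y\in D$. Condition (H1) holds with the compact seminorm

$$N(\lambda)=\big(\beta^{-1/2}+\operatorname{Lip}(f')\big)\|\lambda\|_\infty. \tag{3.1}$$

We must therefore show that the multipliers are uniformly small compared with $\sqrt\beta$.

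### 3.1 The saddle point problem

Fix a reference pair $(w,v)\in D\times L^2$ with residual

$$r=g+\Delta w-f(w)-vw.$$

Given $(y_n,u_n)$, put $a_n=f'(y_n)+u_n$ and

$$B\psi=\big(-\Delta\psi+a_n\psi,\ \beta^{-1/2}y_n\psi\big).$$

If $B:D\to L^2\times L^2$ is bounded below, then $E'(x_n)$ is surjective. The SP step then has a unique solution and a multiplier $\lambda\in D$. Its optimality system is

$$k+B\lambda=b,\qquad (k,B\psi)=\int_\Omega h\psi\quad\text{for all }\psi\in D, \tag{3.2}$$

where, for some $p\in\partial\varphi(u_{n+1})$, which satisfies $|p|\le M$,

$$\begin{aligned}k&=\big(y_{n+1}-w,\ \sqrt\beta\,(u_{n+1}-v)\big),\qquad b=\big(z-w,\ -\sqrt\beta\,(p+v)\big),\\ h&=r+\big[f(w)-f(y_n)+f'(y_n)(y_n-w)\big]+(u_n-v)(y_n-w).\end{aligned} \tag{3.3}$$

We estimate (3.2) locally, at a length scale $\ell$ for which

$$\|\psi\|\le\ell^2[\psi]\quad\text{for all }\psi\in D,\qquad\text{where }[\psi]^2=\|\Delta\psi\|^2+\beta^{-1}\|w\psi\|^2. \tag{H4}$$

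Partition $\mathbb R^d$ into cubes $Q$ of side $\ell$ and set

$$|a|_\ell=\max_Q\Big(\ell^{-d}\int_{Q\cap\Omega}|a|^2\Big)^{1/2},\qquad |a|_{\ell,1}=\max_Q\ \ell^{-d}\int_{Q\cap\Omega}|a|.$$

Then $|a|_{\ell,1}\le|a|_\ell\le\|a\|_\infty$ and $|a\tilde a|_{\ell,1}\le|a|_\ell|\tilde a|_\ell$.

Extend $\psi\in D$ to $\mathbb R^d$, boundedly in $L^2$ and in $H^2$. Sobolev's inequality on each cube and $H^2$ regularity give, for $\ell\le1$,

$$\sum_Q\sup_{Q\cap\Omega}|\psi|^2\le C\ell^{-d}\big(\|\psi\|^2+\ell^4\|\Delta\psi\|^2\big).$$

Since also $\|\nabla\psi\|^2\le\|\psi\|\|\Delta\psi\|$, condition (H4) implies

$$\|\nabla\psi\|\le\ell[\psi],\qquad\|\psi\|_\infty\le C\ell^{2-d/2}[\psi],\qquad\|a\psi\|\le C\ell^2|a|_\ell[\psi]. \tag{3.4}$$

**Lemma 3.1.** *There are $c_0,C>0$, depending only on $\Omega$, with the following property. Let $w\in L^\infty$ satisfy* (H4) *with $\ell\le c_0$, and let*

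$$\ell^2|a_n|_\ell+\ell^2\beta^{-1/2}|y_n-w|_\ell\le c_0. \tag{3.5}$$

*Then $\|B\psi\|\ge\frac12[\psi]$ on $D$. For arbitrary $b\in L^2\times L^2$ and $h\in L^1$, the solution of* (3.2) *satisfies*

$$|k|_\ell+\ell^{-2}\|\lambda\|_\infty\le C\big(|b|_\ell+\ell^2|h|_{\ell,1}\big). \tag{3.6}$$

*Proof.* By (3.4) and (3.5), $B\psi$ differs from $(-\Delta\psi,\beta^{-1/2}w\psi)$ by at most $Cc_0[\psi]$ in norm. This proves the first claim.

Fix $\xi_0\in\Omega$ and let $\sigma_0(\xi)=(1+|\xi-\xi_0|^2/\ell^2)^{1/2}$. In the Dirichlet case put $\sigma=\sigma_0$. In the Neumann case put

$$\sigma=\sigma_0-\ell\,\zeta(\varrho/\ell)\,\nabla\varrho\cdot\nabla\sigma_0,$$

where $\varrho$ is the distance to $\partial\Omega$ and $\zeta$ is smooth, supported in $[0,1)$, with $\zeta(t)=t$ near $0$. The normal derivative of $\sigma$ then vanishes. In both cases

$$|\sigma-\sigma_0|+\ell|\nabla\sigma|+\ell^2|\nabla^2\sigma|\le C.$$

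Let $\omega=e^{-\epsilon\sigma}$ with $0<\epsilon\le1$. Multiplication by $\omega^{\pm1}$ preserves $D$, and only the Laplacian in $B$ fails to commute with it. Hence

$$\|\omega^{\mp1}B(\omega^{\pm1}\psi)-B\psi\|\le C\epsilon\big(\ell^{-1}\|\nabla\psi\|+\ell^{-2}\|\psi\|\big)\le\tfrac14\|B\psi\| \tag{3.7}$$

for an $\epsilon$ depending only on $\Omega$.

By (3.2), $(B\lambda,B\psi)=(b,B\psi)-\int h\psi$. Put $\tilde\lambda=\omega\lambda$ and take $\psi=\omega\tilde\lambda$. The left side equals $(\omega B(\omega^{-1}\tilde\lambda),\omega^{-1}B(\omega\tilde\lambda))$, so (3.7) gives

$$\tfrac14\|B\tilde\lambda\|^2\le2\|\omega b\|\|B\tilde\lambda\|+\|\omega h\|_{L^1}\|\tilde\lambda\|_\infty.$$

Summation over the cubes shows that $\|\omega b\|\le C\ell^{d/2}|b|_\ell$ and $\|\omega h\|_{L^1}\le C\ell^d|h|_{\ell,1}$. Using (3.4) and (3.7) we conclude that

$$\|\omega B\lambda\|+\ell^{d/2-2}\|\omega\lambda\|_\infty\le C\|B\tilde\lambda\|\le C\ell^{d/2}\big(|b|_\ell+\ell^2|h|_{\ell,1}\big).$$

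On the cube containing $\xi_0$ we have $\omega\ge c$. Since $\xi_0$ is arbitrary and $k=b-B\lambda$, this proves (3.6). ∎

The operator $-\Delta+a_n$ was not required to be positive or invertible.

### 3.2 A convergence criterion

We measure the distance from the reference pair by

$$t(y,u)=\ell^2\beta^{-1/2}\,\big|\big(y-w,\sqrt\beta\,(u-v)\big)\big|_\ell .$$

**Theorem 3.1.** *Assume* (H3). *Let $(w,v)\in D\times L^2$ with $\|w\|_\infty\le M$, let* (H4) *hold, and let*

$$\ell^2(1+|v|_\ell)+\ell^2\beta^{-1/2}|z-w|_\ell+\ell^4\beta^{-1/2}|r|_\ell\le\theta\le c. \tag{3.8}$$

*Let $t(x_0)\le\sqrt\theta$, which is the case for $x_0=(z,0)$. Then Algorithm 1 is well defined,* (P$_\beta$) *has exactly one global minimizer $x^*$, and*

$$|x_{n+1}-x^*|\le\gamma_n|x_n-x^*|,\qquad\gamma_n\le C\sqrt\theta\le\tfrac12,\qquad\limsup_{n\to\infty}\gamma_n\le C\theta. \tag{3.9}$$

*Moreover $E'(x^*)$ is surjective, and $x^*$ has a multiplier $\lambda^*$ with*

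$$t(x^*)+\beta^{-1/2}\|\lambda^*\|_\infty\le C\theta. \tag{3.10}$$

*Proof.* Suppose that $t_n=t(x_n)\le\sqrt\theta$. We have

$$|a_n|\le C+M|y_n-w|+|v|+|u_n-v|.$$

The left side of (3.5) is therefore at most $C(\theta+t_n)$. Since also $\ell^2\le\theta$, Lemma 3.1 applies when $c$ is small, and the step is well defined. By (3.3),

$$|h|\le|r|+\tfrac M2|y_n-w|^2+|u_n-v||y_n-w|.$$

Consequently

$$\ell^2\beta^{-1/2}|b|_\ell\le M\theta,\qquad \ell^4\beta^{-1/2}|h|_{\ell,1}\le\theta+Ct_n^2 .$$

Multiplying (3.6) by $\ell^2\beta^{-1/2}$ we obtain

$$t_{n+1}+\beta^{-1/2}\|\lambda_{n+1}\|_\infty\le C(\theta+t_n^2)\le2C\theta\le\sqrt\theta.$$

By induction this holds for all $n$. The multipliers are bounded in $D$ because $[\lambda_{n+1}]\le2\|b-k\|$. By (3.1), (H2) holds with $m=C\theta$, and Proposition 2.1 gives (3.9). Passing to the limit gives (3.10), and Lemma 3.1 at $x^*$ gives surjectivity. ∎

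### 3.3 Targets with sign changes

It remains to find $\ell$. The next lemma explains the quantity (1.1).

**Lemma 3.2.** *Let $w\in C^2(\bar\Omega)\cap D$, $\Theta_\beta(w)\le\Theta<\infty$ and $\Theta\|\nabla^2w\|_\infty\le1$. Then* (H4) *holds with $\ell^4=C\,\Theta\sqrt\beta$, where $C$ depends only on $d$.*

*Proof.* Put $s^4=\Theta\sqrt\beta$ and $\nu=\sqrt\beta/s^2$. Then $s^2\|\nabla^2w\|_\infty\le\nu$, and by (1.1) and Young's inequality

$$\nu^2\le w^2+(\nu^2)^{1/3}(s^2|\nabla w|^2)^{2/3}\le w^2+\tfrac13\nu^2+\tfrac23s^2|\nabla w|^2.$$

Thus $H=(w^2+s^2|\nabla w|^2)^{1/2}$ satisfies $H^2\ge\frac23\nu^2$ and $s|\nabla H|\le H+\nu$. For the vector field $V=s^2\nabla w/H^2$ we find

$$|V|\le Cs/\nu,\qquad|\operatorname{div}V|\le C/\nu,\qquad 1=w^2/H^2+V\cdot\nabla w.$$

Multiply the last identity by $\psi^2$ and integrate by parts. The boundary term vanishes, since $w$ or its normal derivative is zero on $\partial\Omega$. We obtain

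$$\|\psi\|^2\le C\nu^{-1}\|w\psi\|\big(\|\psi\|+s\|\nabla\psi\|\big)\le Cs^2[\psi]\big(\|\psi\|+s^2[\psi]\big).$$

Hence $\|\psi\|\le Cs^2[\psi]$. ∎

**Theorem 3.2.** *Assume* (H3). *Let $z,y_0\in C^2(\bar\Omega)\cap D$, and let $\|z\|_{C^2}$, $\|y_0\|_{C^2}$, $\|u_0\|_\infty$ and $\|g\|_\infty$ be at most $M$. If*

$$\Theta:=\max\{\Theta_\beta(z),\Theta_\beta(y_0)\}\le c,$$

*then* (P$_\beta$) *has exactly one global minimizer, and Algorithm 1 started from $(y_0,u_0)$ converges to it. The conclusions of Theorem 3.1 hold with $(w,v)=(z,0)$, $\ell^4=C\Theta\sqrt\beta$ and $\theta=C\Theta$.*

*Proof.* By Lemma 3.2 both $z$ and $y_0$ satisfy (H4) with $\ell^4=C\Theta\sqrt\beta$. From (1.1) we have $\sqrt\beta\le C\Theta$, and hence $\ell^2\le C\Theta$. For $(w,v)=(z,0)$ the residual is bounded, so the left side of (3.8) is at most $C\Theta$.

The point $x_0$ need not be close to $(z,0)$, and we treat the first step separately. In (3.3) we have $|b|\le M\sqrt\beta$ and $|h|\le C$, and $a_0$ is bounded. Apply Lemma 3.1 with $y_0$ in the role of its weight $w$. Condition (3.5) reduces to $\ell^2|a_0|_\ell\le c_0$, and we obtain

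$$t(x_1)+\beta^{-1/2}\|\lambda_1\|_\infty\le C(\ell^2+\ell^4\beta^{-1/2})\le C\Theta .$$

The induction in the proof of Theorem 3.1 can now start from $x_1$, and (H2) holds for all $n\ge1$. ∎

**Remark 3.1.** Call a zero of $z$ in $\bar\Omega$ simple if $\nabla z\ne0$ there, and degenerate otherwise. If all zeros are simple, then $\Theta_\beta(z)=O(\beta^{1/6})$. If there are none, then $\Theta_\beta(z)=O(\beta^{1/2})$. Thus, for fixed data without degenerate zeros of $z$ or $y_0$, Theorem 3.2 applies to all sufficiently small $\beta$. Reducing the error by a factor $\varepsilon$ takes $O(1+\log\varepsilon/\log\beta)$ steps.

In the Neumann case one may take $y_0\equiv1$. Moreover, if $z$ is smooth, Sard's theorem shows that $z+\alpha$ has only simple zeros for almost every constant $\alpha$.

### 3.4 Comparison to the gradient method

Theorem 3.2 covers problems which have spurious local minimizers.

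**Proposition 3.1.** *Let $f=\varphi=0$ and $g>0$. The feasible set has a relatively open and closed subset $\mathcal F_+$ which contains all feasible pairs with $u>0$. On $\mathcal F_+$ we have $F\ge\frac12\|\min(z,0)\|^2$, and $\mathcal F_+$ contains a local minimizer of* (P$_\beta$).

*Proof.* Let $\Lambda(u)$ be the lowest eigenvalue of $-\Delta+u$, with eigenfunction $\psi\ge0$. It is continuous in $u\in L^2$. For feasible pairs $\Lambda(u)(y,\psi)=(g,\psi)>0$, so $\Lambda(u)\neq0$. Let $\mathcal F_+$ be the part where $\Lambda(u)>0$. Testing the state equation with $\min(y,0)$ shows that $y\ge0$ there, which gives the lower bound.

Along a minimizing sequence in $\mathcal F_+$ the controls are bounded in $L^2$, and by the state equation the states are bounded in $D$. A weak limit is feasible. It satisfies $\Lambda\ge0$, because $\Lambda$ is an infimum of continuous affine functions. It therefore belongs to $\mathcal F_+$ and minimizes $F$ there. ∎

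Suppose in addition that $g$ is bounded and that $z\in C^2(\bar\Omega)\cap D$ takes negative values and has only simple zeros. By (3.10) the optimal value is $O(\ell^4)$ and tends to zero with $\beta$. No continuous feasible path from a positive control, in particular no trajectory of the reduced gradient flow, can approach this value. Algorithm 1 does, for example from the point $(1,g)\in\mathcal F_+$ in the Neumann case.

## 4 The contraction factor

In this section $f=\varphi=0$. A feasible point $x^*=(y,u)$ is called a regular stationary point if $E'(x^*)$ is surjective and there is $\lambda\in D$ with

$$y-z+(-\Delta+u)\lambda=0,\qquad\beta u+y\lambda=0. \tag{4.1}$$

Near such a point the SP step defines a map $x\mapsto T(x)$. Let $P_x$ be the orthogonal projection of $X$ onto $\ker E'(x)$, and $P=P_{x^*}$. Define the self-adjoint operator

$$K(h_y,h_u)=(\lambda h_u,\ \beta^{-1}\lambda h_y).$$

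Subtracting the optimality conditions at $T(x)$ and $x^*$ gives

$$P_x(T(x)-x^*)=-P_xK(x-x^*),\qquad E'(x)(T(x)-x^*)=R(x^*,x).$$

Since $P_x$ is continuous in $x$, it follows that $T'(x^*)=-PK$. We call $q=\|PK\|$ the *contraction factor*. It is the best asymptotic bound for one step in the norm of $X$. The *spectral radius* of $T'(x^*)$, which no change to an equivalent norm can improve, is

$$\rho=\|PKP\|=\sup_{0\neq h\in\ker E'(x^*)}\frac{2\,|\int_\Omega\lambda h_yh_u|}{\|h_y\|^2+\beta\|h_u\|^2}\le q. \tag{4.2}$$

Clearly $q\le\beta^{-1/2}\|\lambda\|_\infty$. For the converse, let $\varepsilon>0$ and take an orthonormal sequence $h_j=(0,v_j)$ supported where $|\lambda|>\|\lambda\|_\infty-\varepsilon$. By compactness $E'(x^*)h_j=yv_j\to0$ in $D^*$, so $h_j-Ph_j\to0$. Hence $q=\|KP\|\ge\beta^{-1/2}(\|\lambda\|_\infty-\varepsilon)$. Together with (2.2) this proves the following.

**Proposition 4.1.** *At every regular stationary point $q=\|\lambda\|_\infty/\sqrt\beta$. If $q<1$, the point is the unique global minimizer.*

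### 4.1 Lower bounds

From now on $z\in C^2(\bar\Omega)\cap D$ and $r=g+\Delta z$.

**Theorem 4.1.** *Let $\|z\|_{C^2}$, $\|r\|_\infty$ and $\operatorname{Lip}(r)$ be at most $M$. Let $\xi_0\in\bar\Omega$ satisfy $|r(\xi_0)|\ge1/M$, and put $\tau=\min\{1,\Theta_\beta(z,\xi_0)\}$. If $\beta\le c$, then every regular stationary point satisfies*

$$q\ge c\,\tau .$$

*If in addition $q\le\min\{1,M\tau\}$, then $\rho\ge c\,\tau$.*

*Proof.* It suffices to prove the second claim, since $\rho\le q$ and $\min\{1,M\tau\}\ge\tau$. Suppose it fails. Then there is a sequence of data and stationary points with $\beta\to0$, $q\le\min\{1,M\tau\}$ and $\rho/\tau\to0$. We omit the index.

*Rescaling.* Put $s^4=\tau\sqrt\beta$. As functions of $(\xi-\xi_0)/s$ define

$$Y=\frac{s^2y}{\sqrt\beta},\quad Z=\frac{s^2z}{\sqrt\beta},\quad W=\frac{Y-Z}{\tau},\quad L=-\frac{\lambda}{\tau\sqrt\beta},\quad U=YL=\frac{s^2u}{\tau}. \tag{4.3}$$

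The state equation and (4.1) become

$$-\Delta W+YU=r,\qquad-\Delta L+\tau LU=W. \tag{4.4}$$

By Proposition 4.1, $|L|\le M$ and $\tau|L|\le1$. By (1.1), $|Z(0)|\le1$ and $|\nabla Z(0)|\le1$. Also $|\nabla^2Z|\le M$, so $Z$ is locally bounded in $C^2$. Since $s\to0$, a subsequence of the rescaled domains converges to a set $\Omega_\infty$ which is $\mathbb R^d$ or a half-space.

*Compactness.* Let $0\le\chi\in C_c^\infty(\Omega_\infty)$ and $A^2=\int\chi^4(W^2+U^2)$. In this step the constants may depend on $\chi$. Test the first equation of (4.4) with $\chi^4L$ and use the second:

$$\int\chi^4\big(W^2-\tau LUW+U^2\big)=\int\chi^4rL+\int W\big(2\nabla\chi^4\cdot\nabla L+L\Delta\chi^4\big).$$

The left side is at least $A^2/2$. The right side is at most $C+CA(1+\|\chi\nabla L\|)$, and

$$\|\chi\nabla L\|^2=\int\chi^2L\,(W-\tau LU)+\tfrac12\int L^2\Delta\chi^2\le C(1+A).$$

Hence $A\le C$, so that $W$ and $U$ are locally bounded in $L^2$.

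The second equation of (4.4) now bounds $L$ locally in $H^2$. The first reads $-\Delta W+\tau UW=r-ZU$. Its potential and right side are locally bounded in $L^2$, and $d\le3$, so $W$ is locally bounded in $H^2$ as well. Along a subsequence $L,W,Z,Y,U$ converge locally uniformly, $\tau\to\tau_\infty$, and $r$ tends to a constant $r_\infty\ne0$.

*The limit is nontrivial.* If $U_\infty\equiv0$, then (4.4) gives $\Delta^2L_\infty=r_\infty$. The function $L_\infty$ is bounded. Testing with a bump function of radius $R$ in $\Omega_\infty$ yields $|r_\infty|\le CR^{-4}$ for every $R$, which is impossible. Thus there is a ball on which $Y_\infty$ and $L_\infty$ are both bounded away from zero.

*A test direction.* For $h_y$ smooth and supported in this ball, put

$$\sqrt\beta\,h_u=-Y^{-1}(-\Delta+\tau U)h_y .$$

In the original variables $(h_y,h_u)\in\ker E'(x^*)$. By (4.2),

$$\liminf\frac\rho\tau\ge\frac{2\,\big|\int(L_\infty/Y_\infty)\,h_y\,(-\Delta+\tau_\infty U_\infty)h_y\big|}{\int h_y^2+\int Y_\infty^{-2}\big((-\Delta+\tau_\infty U_\infty)h_y\big)^2}.$$

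Take for $h_y$ a fixed bump function times a sine wave of frequency $j$. Since $L_\infty/Y_\infty$ has one sign, the numerator grows like $j^2$ and is positive for some fixed $j$. This contradicts $\rho/\tau\to0$. ∎

Let $\mathcal S=\{\xi\in\bar\Omega:z(\xi)=0\}$. Under Dirichlet conditions it contains $\partial\Omega$. Combining Theorem 3.2, with $(y_0,u_0)=(z,0)$, with Proposition 4.1 and Theorem 4.1 gives the three regimes. The symbol $\asymp$ denotes two-sided bounds with constants independent of $\beta$.

**Corollary 4.1.** *Fix $z\in C^2(\bar\Omega)\cap D$ and $g$ such that $r$ is Lipschitz, and let $\beta$ be small.*

1. *If $\mathcal S=\emptyset$ and $r\not\equiv0$, then $q\asymp\rho\asymp\beta^{1/2}$ at the global minimizer.*
2. *If all zeros are simple and $r\neq0$ somewhere on $\mathcal S$, then $q\asymp\rho\asymp\beta^{1/6}$ at the global minimizer.*
3. *If $r\ne0$ at a degenerate zero, there is $c_1>0$, independent of $\beta$, such that $q\ge c_1$ at every regular stationary point. Where $q\le1$, also $\rho\ge c_1$.*

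### 4.2 The asymptotic constants

Near a simple zero the multiplier develops a layer of width $\beta^{1/6}$. Its profile solves

$$\Phi''''(t)+t^2\Phi(t)=1,\qquad t\in\mathbb R. \tag{4.5}$$

Let $K_{1/6}$ be the modified Bessel function. The function $G(k)=\sqrt k\,K_{1/6}(k^3/3)$ is positive, decays rapidly, and solves $G''=k^4G$ on $(0,\infty)$. Two integrations by parts show that

$$\Phi(t)=\frac1{|G'(0)|}\int_0^\infty G(k)\cos(kt)\,dk$$

solves (4.5). The functions $\Phi$, $\Phi''$ and $t\Phi$ are bounded, and $\max|\Phi|=\Phi(0)$. The series expansion and Mellin transform of $K_{1/6}$ [O, Chapter 10] give

$$G'(0)=-3\cdot6^{-1/6}\,\Gamma(5/6),\qquad\int_0^\infty G=\frac{\Gamma(1/6)\Gamma(1/3)}{2\sqrt6}.$$

Therefore

$$\kappa:=\Phi(0)=\frac{\Gamma(1/6)\,\Gamma(1/3)}{6^{4/3}\,\Gamma(5/6)}\approx1.21 .$$

**Theorem 4.2.** *Assume Neumann conditions. Let $g\in C(\bar\Omega)$, and let $z\in C^2(\bar\Omega)\cap D$ have no degenerate zeros. As $\beta\to0$, the contraction factor at the global minimizer satisfies*

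$$\frac{q}{\beta^{1/2}}\to\max_{\bar\Omega}\frac{|r|}{z^2}\quad\text{if }\mathcal S=\emptyset,\qquad\qquad\frac q{\beta^{1/6}}\to\kappa\max_{\mathcal S}\frac{|r|}{|\nabla z|^{4/3}}\quad\text{if }\mathcal S\ne\emptyset.$$

*Proof.* Put $\tau=\beta^{1/2}$ in the first case and $\tau=\beta^{1/6}$ in the second. Use the rescaling (4.3) about arbitrary points $\xi_\beta\to\xi_0\in\bar\Omega$. We have $q=\tau\|L\|_\infty$, $\Theta_\beta(z)\asymp\tau$ and $\ell\asymp s$.

By (3.10), $L$ is bounded, and $W$ and $U$ are bounded in $L^2$ on unit balls, uniformly in $\beta$ and in the ball. Both $L$ and $W$ satisfy Neumann conditions. By (4.4) and elliptic regularity, $L$ is locally bounded in $H^2$ up to the boundary, and hence equicontinuous. The gradient of $Z$ is bounded.

Pass to a subsequence. If $|Z(0)|\to\infty$, then $L(0)\to0$, because $ZL=U-\tau WL$ is locally bounded in $L^2$.

Otherwise $Z$ converges to a function $Z_\infty$. In the first case this is the constant $z(\xi_0)$. In the second case $\xi_0\in\mathcal S$ and $Z_\infty$ is affine with gradient $a=\nabla z(\xi_0)\neq0$. As in the proof of Theorem 4.1, $W$ is locally bounded in $H^2$, now up to the boundary. The limit satisfies

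$$-\Delta W_\infty+Z_\infty^2L_\infty=r(\xi_0),\qquad-\Delta L_\infty=W_\infty$$

on $\mathbb R^d$, or on a half-space with Neumann conditions. In the latter case $\nabla Z_\infty$ is tangential, since $z\in D$, and even reflection extends the solution to $\mathbb R^d$.

The equation $\Delta^2L_\infty+Z_\infty^2L_\infty=r(\xi_0)$ has at most one solution for which $L_\infty$, $\Delta L_\infty$ and $Z_\infty L_\infty$ are uniformly locally in $L^2$. Indeed, the proof of Lemma 3.2 gives (H4) on $\mathbb R^d$ for $w=Z_\infty$, $\beta=1$ and some $\ell$. The weighted estimate in the proof of Lemma 3.1, with $b=h=0$, then shows that the difference of two solutions vanishes. Thus, in the two cases respectively,

$$L_\infty=\frac{r(\xi_0)}{z(\xi_0)^2}\qquad\text{and}\qquad L_\infty=\frac{r(\xi_0)}{|a|^{4/3}}\,\Phi\big(|a|^{-2/3}Z_\infty\big).$$

Taking for $\xi_\beta$ a maximum point of $|\lambda|$ gives the upper bound for $\limsup q/\tau$. Taking for $\xi_\beta$ a fixed point at which the maximum in the theorem is attained gives the lower bound for $\liminf q/\tau$. ∎

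## 5 Applications and examples

**Application 5.1.** *(Identification of a potential from noisy data)* Assume (H3). Let $v\in L^2$ be an unknown coefficient with state $w\in D$, and suppose only that $\{w=0\}$ has empty interior. Let the data satisfy $\|z-w\|\le K_0\sqrt\beta$ for a fixed $K_0$. This includes the usual parameter choices of Tikhonov regularization [EKN]. *For all sufficiently small $\beta$, the Tikhonov problem* (P$_\beta$) *has exactly one global minimizer, and Algorithm 1 converges to it from $(z,0)$. The convergence factor tends to zero with $\beta$.*

To see this, take $M\ge\|w\|_\infty$. Since $r=0$, the left side of (3.8) is at most $\ell^2+\ell^{2-d/2}(\|v\|+K_0)$, which tends to zero with $\ell$. Every fixed $\ell$ satisfies (H4) for small $\beta$. Otherwise there would be functions $\psi_\beta$, bounded in $D$, with $\|\psi_\beta\|=1$ and $w\psi_\beta\to0$. A limit would be a nonzero continuous function vanishing on the dense set $\{w\neq0\}$. Hence Theorem 3.1 applies. No source condition, sign condition or estimate of $v$ is needed.

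**Example 5.1.** *(Double zeros)* Let $f=\varphi=0$, and let $z\in C^2(\bar\Omega)\cap D$ satisfy $|z|+|\nabla z|+|\nabla^2z|>0$ on $\bar\Omega$. This admits transversally crossing nodal lines, and nodal lines which meet a Dirichlet boundary transversally. Here the constants may depend on $z$.

By Taylor's formula, for small $s$ each ball of radius $s$ centered in $\bar\Omega$ contains a subset of $\Omega$ of measure $cs^d$ on which $|z|\ge cs^2$. Poincaré's inequality on these balls gives

$$\|\psi\|^2\le C\big(s^2\|\psi\|_{H^1}^2+s^{-4}\|z\psi\|^2\big).$$

With $s=\beta^{1/8}$ this is (H4) for $w=z$ and $\ell=C\beta^{1/8}$. We can therefore take $\theta=C(\beta^{1/4}+\|r\|_\infty)$ in Theorem 3.1. If $\|r\|_\infty$ is small, Algorithm 1 converges from $(z,0)$ to the global minimizer for all small $\beta$. If moreover $r$ is Lipschitz and nonzero at a double zero, Corollary 4.1 gives $q\asymp\rho\asymp1$. In this case lowering $\beta$ no longer drives the contraction factor to zero.

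**Example 5.2.** *(Loss of uniqueness)* Let $f=\varphi=0$, $z\equiv0$ and $g\equiv1$, with Neumann conditions. Every feasible pair satisfies $\int_\Omega uy=|\Omega|$, so that

$$F(y,u)=\tfrac12\|y-\sqrt\beta\,u\|^2+\sqrt\beta\,|\Omega|.$$

Both pairs $\pm(\beta^{1/4},\beta^{-1/4})$ are global minimizers for every $\beta$, and $q=1$ at each of them. Some condition on the zeros of the target is therefore necessary in Theorem 3.2.
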